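# Ordering of Nodes by the Diagonal of Pseudoinverse of Graph Laplacian: Exact Criteria and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagonal of the pseudoinverse of a graph Laplacian ranks the nodes by current flow centrality. For two iteratively built families of networks, Lu, Xu and Zhang computed this diagonal and deduced an ordering valid in every generation, with the initial nodes on top. We ask whether such conclusions can be drawn for arbitrary iteration rules. We study unweighted networks grown from a seed by replacing edges, or triangles, with a fixed symmetric pattern. An exact formula for the diagonal always exists. Nevertheless, there is a single triangle rule for which no algorithm can decide, given a seed and one of its nodes, whether that node is the most central in all generations. The same question is decidable for all edge rules and for all triangle rules that produce small-world networks. If the seed is a single edge or triangle, it reduces to two conditions on the pattern.

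**Keywords:** pseudoinverse of graph Laplacian, node importance, self-similar network, effective resistance, undecidability

## 1. Introduction

Let $L^\dagger$ be the pseudoinverse of the Laplacian of a connected graph. The smaller $L^\dagger_{xx}$ is, the closer node $x$ is to the other nodes in resistance distance. The resulting order of the nodes is that of information centrality, current flow centrality and topological centrality [1, 2, 3].

Networks built by a deterministic iteration are popular models because such quantities can be calculated on them exactly. Lu, Xu and Zhang [1] did this for the diagonal of $L^\dagger$ on Koch networks and on deterministic uniform recursive trees. They then turned their formulas into ordering theorems. The simplest consequence of these theorems is that the initial nodes are the most central ones, however long the network grows.

This suggests a question: *given an iteration rule and an initial graph, can one tell whether a given initial node stays the most central forever?* Each generation can be checked by inverting a matrix, and one might expect an exact formula to settle all generations at once. We show that this is true for rules acting on edges and false for rules acting on triangles. Our contributions are the following.

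- We give one formula for the diagonal of $L^\dagger$ that covers every symmetric edge or triangle rule and every seed (Theorem 4.1).
- When the seed is a single edge or triangle, we characterize the rules for which the initial nodes remain the most central (Theorem 5.1).
- For arbitrary seeds, we decide the question for all triangle rules that produce small-world networks (Theorem 5.2) and for all edge rules (Theorem 5.3).
- As our main result, we construct one triangle rule for which the question is undecidable (Theorem 6.4).

## 2. Preliminaries

### 2.1. Laplacian, resistance distance and centers

Let $\mathcal G$ be a connected graph with node set $V$, $N=|V|$ and Laplacian $L$. We write $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^\top$, and $e_x$ for a standard basis vector. The resistance distance is $r_{xy}=L^\dagger_{xx}+L^\dagger_{yy}-2L^\dagger_{xy}$. Node $x$ *beats* node $y$ if $L^\dagger_{xx}<L^\dagger_{yy}$. A *center* is a node that no node beats.

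For a nonempty set $U\subseteq V$ we use three matrices.

- $S_U$ is the Schur complement of $L$ onto $U$.
- The *Green matrix* $G_U$ is the inverse of the block of $L$ on $V\setminus U$, padded with zeros.
- The *hitting matrix* $H_U$ has as row $x$ the distribution of the first node of $U$ visited by a random walk from $x$.

Block Gaussian elimination gives the standard identities
$$z^\top L^\dagger z=(H_U^\top z)^\top S_U^\dagger(H_U^\top z)+z^\top G_Uz\qquad(z\perp\mathbf 1),\tag{1}$$
$$S_U=S'_U,\qquad H_U=H_WH'_U,\qquad G_U=G_W+H_WG'_UH_W^\top\qquad(U\subseteq W).\tag{2}$$
Here primes refer to the weighted graph with Laplacian $S_W$.

### 2.2. Sets attached at few nodes

A set $C\subset V$ is *attached at* $T\subseteq V\setminus C$ if $T$ contains all neighbors of $C$ outside $C$.

**Lemma 2.1.** *Let $C$ be attached at $T$ and let $x\in C$. Put $G=G_{V\setminus C}$ and $\tau_x=(G\mathbf 1)_x$, and let $h$ be the hitting distribution on $T$ from $x$. Then $0<\tau_x\le|C|\,G_{xx}$ and*
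$$L^\dagger_{xx}-\sum_{u\in T}h_uL^\dagger_{uu}=G_{xx}-\frac{2\tau_x}{N}-\sum_{\{u,v\}\subseteq T}h_uh_vr_{uv}.\tag{3}$$

*Proof.* The maximum principle gives $0\le G_{xy}\le G_{xx}$, which yields the bounds on $\tau_x$. Solving the rows of $LL^\dagger=I-J/N$ indexed by $C$ gives
$$L^\dagger_{xy}=\sum_{u\in T}h_uL^\dagger_{uy}+G_{xy}-\tau_x/N\qquad(y\in V).$$
Using this for $y=x$ and then for $y\in T$, we get $L^\dagger_{xx}=\sum_{u,v}h_uh_vL^\dagger_{uv}+G_{xx}-2\tau_x/N$. Now substitute $2L^\dagger_{uv}=L^\dagger_{uu}+L^\dagger_{vv}-r_{uv}$. ∎

**Lemma 2.2.**

*(a) Let $C$ be attached at one node $u$. If $|C|\le N/2$, no node of $C$ beats $u$. If $|C|<N/2$, then $u$ beats every node of $C$.*

*(b) Let $C$ be attached at $\{u,v\}$. Let $r'$ be the resistance between $u$ and $v$ in a connected subgraph on $C\cup\{u,v\}$ that contains all edges meeting $C$. If $2|C|/N+r_{uv}/r'<1$, then every node of $C$ is beaten by $u$ or by $v$.*

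*Proof.* Part (a) is immediate from Lemma 2.1. For (b), reduce the subgraph to the nodes $x,u,v$, and let $w_u,w_v$ be the resulting conductances at $x$. Then $G_{xx}=1/(w_u+w_v)$, $h_u=w_uG_{xx}$ and $h_v=w_vG_{xx}$. Also $1/r'\ge w_uw_vG_{xx}$, so $h_uh_vr'\le G_{xx}$. The right side of (3) is therefore at least $G_{xx}(1-2|C|/N-r_{uv}/r')>0$. ∎

### 2.3. Iteratively built networks

Fix $q\in\{2,3\}$. A *cell graph* is a finite connected simple graph whose edges are partitioned into $q$-cliques, called *cells*. The nodes of a cell are its *corners*. For a cell graph $\mathcal H$, let $b^{\mathcal H}_v$ be the number of cells containing $v$, divided by $q$.

A *rule* is a cell graph $\mathcal R$ with $m\ge2$ cells and a set $T$ of $q$ *terminals*, such that every permutation of $T$ extends to an automorphism preserving the cells. It is an *edge rule* if $q=2$ and a *triangle rule* if $q=3$.

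A *seed* $\mathcal G_0$ is any cell graph, with $m_0\ge1$ cells. The network $\mathcal G_g$ is obtained from $\mathcal G_{g-1}$ by replacing the edges of each cell with a copy of $\mathcal R$, whose terminals are identified with the corners. We write $V_g$, $N_g$, $L(g)$ and $r_{xy}(g)$ for the data of $\mathcal G_g$. A node is *born at step $j$* if it first appears in $V_j$. The nodes created from a cell in later steps lie *inside* that cell. After $k$ steps their number is $n_k=n_1(m^k-1)/(m-1)$.

Koch networks arise from the triangle rule consisting of a triangle with a pendant triangle at each terminal. Pseudofractal scale-free webs arise from the edge rule consisting of a triangle. Sierpiński graphs and diamond lattices are further examples.

Let $\Delta=qI-J$ be the Laplacian of a cell. By symmetry, the Schur complement of $\mathcal R$ onto $T$ is $\rho^{-1}\Delta$ for a rational *resistance factor* $\rho>0$. Hence in $\mathcal G_g$ we have $S_{V_i}=\rho^{i-g}L(i)$.

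If $\rho>1$, the diameter is at least $\rho^gr_{xy}(0)$ for $x,y\in V_0$, so it grows at least as a power of $N_g$. Thus every small-world family, meaning one of diameter $N_g^{o(1)}$, has $\rho\le1$.

**The hub problem.** Given a rule, a seed and a node $o\in V_0$, is $o$ a center of $\mathcal G_g$ for every $g\ge0$?

### 2.4. Post's correspondence problem

We use the following classical fact. All words in it are over $\{1,2\}$ and have positive even length.

**Lemma 2.3.** *There are fixed pairs of words $(\mathsf u_1,\mathsf v_1),\dots,(\mathsf u_k,\mathsf v_k)$ with the following property. From any Turing machine one can compute a pair $(\mathsf u_0,\mathsf v_0)$ such that the machine halts on the empty input if and only if*
$$\mathsf u_0\mathsf u_{l_1}\cdots\mathsf u_{l_j}=\mathsf v_0\mathsf v_{l_1}\cdots\mathsf v_{l_j}\tag{4}$$
*for some $j\ge0$ and $l_1,\dots,l_j\in\{1,\dots,k\}$.*

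This is the reduction to the modified correspondence problem in [4, Section 5.2], applied to a universal machine, with letters coded by binary blocks of equal even length. Only the first pair depends on the input. A version with few pairs appears in [5].

## 3. Related work

The closest work is [1]. Its networks have resistance distances proportional to shortest-path distances, and its ordering theorems rely on this. It also uses the pseudofractal web as a benchmark, but only through the Kirchhoff index. Its recursive trees grow from nodes rather than from cells and are not part of our model.

Green's functions of self-similar structures are well studied [6, 7, 8], and resistances under general edge substitution were recently treated in [9]. Kigami expressed the Dirichlet Green's function of a fractal as a sum over scales [6]. Theorem 4.1 adapts his series to finite graphs and the counting measure, and we regard it as a tool.

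Whether a most central node persists has been studied for random trees, for example for degree [10], the centroid [11] and further measures [12]. We know of no earlier decidability or undecidability result on centrality in deterministically growing networks.

Our reduction borrows two devices. The coding of word pairs by affine maps of the plane goes back to Paterson [13], and Dube used it for iterated function systems [14]. Detecting equal words by a squared difference with a tiny offset is familiar from probabilistic automata [15, 16]. In those settings the matrices can be chosen freely. Here they must be hitting probabilities in an unweighted symmetric graph, and $L^\dagger_{xx}$ receives contributions from every scale that can be far larger than the signal. The new work lies in realizing the matrices and cancelling those contributions.

## 4. Exact Formula for the Diagonal

Let $\Gamma=G_T$ and $H=H_T$ be the Green and hitting matrices of $\mathcal R$, and put
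$$\nu_k=\mathbf 1+n_kb^{\mathcal R},\qquad\mu_g=\mathbf 1+n_gb^{\mathcal G_0}.$$
Let $x$ be born at step $j$, and let $h_i$ be its hitting distribution on $V_i$. For $1\le i\le j$, the vector $h_i$ is supported on one copy of $\mathcal R$ inserted at step $i$, and we regard it as a vector on $\mathcal R$. We have $h_j=e_x$. By (2), $h_{i-1}$ is $H^\top h_i$, placed on the corners of the cell that this copy replaced.

**Theorem 4.1.** *For a node $x$ born at step $j\le g$,*
$$L^\dagger_{xx}(g)=\rho^g\Big(h_0-\frac{\mu_g}{N_g}\Big)^{\!\top}L^\dagger(0)\Big(h_0-\frac{\mu_g}{N_g}\Big)+\sum_{i=1}^j\rho^{g-i}\,h_i^\top\Gamma\Big(h_i-\frac{2\nu_{g-i}}{N_g}\Big)+c_g,\tag{5}$$
*where $c_g=m_0N_g^{-2}\sum_{i=1}^gm^{i-1}\rho^{g-i}\,\nu_{g-i}^\top\Gamma\nu_{g-i}$ does not depend on $x$.*

*Proof.* Apply (1) with $U=V_0$ and $z=e_x-\mathbf 1/N_g$. By (2),
$$G_{V_0}=\sum_{i=1}^g\rho^{g-i}H_{V_i}\Gamma^{(i)}H_{V_i}^\top,$$
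where $\Gamma^{(i)}$ is the sum of the matrices $\Gamma$ over the $m_0m^{i-1}$ copies inserted at step $i$.

By symmetry, the hitting distributions of the nodes inside a cell add up to a constant vector on its corners. Hence $H_{V_i}^\top\mathbf 1=\mathbf 1+n_{g-i}b^{\mathcal G_i}$. This equals $\mu_g$ for $i=0$. For $i\ge1$ it agrees with $\nu_{g-i}$ on the non-terminals of each copy. Finally, $\Gamma^{(i)}e_x=0$ for $i>j$. Expanding the quadratic forms gives (5). ∎

For a Koch network and a node labelled $\{0,i_1,\dots,i_n\}$ as in [1], formula (5) exceeds the hub value by $\frac{2}{3N_g}\sum_k(N_g-N_{g-i_k})$. This agrees with the resistance sums in [1], although the closed form printed there has $N_g^2$ in this denominator.

For the pseudofractal web, $N_g=(3^{g+1}+3)/2$. If $p_i$ is the mass that $h_i$ puts on the node born at step $i$, then
$$L^\dagger_{xx}(g)=\Big(\frac23\Big)^{g}\frac{3\|h_0\|^2-1}{9}+\sum_{i=1}^j\Big(\frac23\Big)^{g-i}\Big(\frac{p_i^2}2-\frac{p_iN_{g-i}}{3N_g}\Big)+\sum_{i=1}^g\Big(\frac23\Big)^{g-i}\frac{3^iN_{g-i}^2}{18N_g^2}.$$

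Taking $\mathcal G_j$ as the seed in (5) gives the following comparison.

**Corollary 4.2.** *For $x,y\in V_j$ and $g\ge j$,*
$$L^\dagger_{xx}(g)-L^\dagger_{yy}(g)=\frac{\rho^{g-j}}{N_g}\sum_{v\in V_j}\big(1+n_{g-j}b_v^{\mathcal G_j}\big)\big(r_{xv}(j)-r_{yv}(j)\big).$$
*The sum is affine in $n_{g-j}$. Hence two given nodes exchange places at most once, and one can decide whether $x$ ever beats $y$.*

## 5. Ordering of Nodes: Decidable Cases

By Corollary 4.2, each single rival of $o$ is easy to handle. The difficulty is that new rivals appear at every step.

### 5.1. Networks grown from one cell

Let $\mathcal C_g$ be the network grown from a single cell, so that $\mathcal C_1=\mathcal R$.

**Theorem 5.1.** *For any rule, the following are equivalent.*

1. *The initial corners are centers of $\mathcal C_g$ for all $g$.*
2. *For every seed and every $g$, some node of $V_0$ is a center of $\mathcal G_g$.*
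3. *In $\mathcal R$, the terminals minimize both $x\mapsto\sum_vr_{xv}$ and $x\mapsto\sum_v\deg(v)\,r_{xv}$.*

*Proof.* Suppose that the corners are centers of $\mathcal C_k$. Their diagonal entries are equal, so the right side of (3) is nonnegative for every other node of $\mathcal C_k$. Now let $\mathcal C_k$ be grown from a cell of a larger network. Then $G$, $\tau_x$ and $h$ are unchanged, $N$ is no smaller, and the $r_{uv}$ are no larger. So no node inside that cell beats all its corners.

This proves that 1 implies 2, and the converse follows by symmetry. By induction on $g$, it also shows that 1 holds if and only if no node of $\mathcal C_1$ ever beats the corners. Apply Corollary 4.2 with $j=1$. Since $n_0=0$, $n_k\to\infty$, and $b_v^{\mathcal R}$ is proportional to $\deg(v)$, this condition is equivalent to 3. ∎

For the pseudofractal web, $\mathcal R$ is a triangle and condition 3 is trivial. Its three hubs are therefore centers in every generation.

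### 5.2. Small-world triangle rules

**Theorem 5.2.** *For a triangle rule with $\rho\le1$, there is a computable $j_0$ such that, for every seed and every $g$, all centers of $\mathcal G_g$ are born by step $j_0$. Consequently the hub problem is decidable for such rules.*

*Proof.* At most $3m$ edges of $\mathcal R$ join a terminal to a non-terminal. If a probability vector $h$ on $\mathcal R$ has mass $p$ on the non-terminals, the Cauchy–Schwarz inequality therefore gives
$$h^\top\Gamma h\ge p^2/(3m).\tag{6}$$

Let $x$ be a center born at step $j\ge3$. For $2\le i<j$ put
$$\gamma_i=(G_{V_i})_{xx}=\sum_{l=i+1}^j\rho^{g-l}h_l^\top\Gamma h_l\ge\frac{\rho^{g-j}}{3m}.$$
The cell of $\mathcal G_i$ containing $x$ has fewer than $N_g/4$ nodes inside. The resistances between its corners are at most $\frac23\rho^{g-i}$. Since the left side of (3) is nonpositive,
$$\gamma_i\le\tfrac43\rho^{g-i}\big(1-\|h_i\|_\infty\big),\qquad\text{and hence}\qquad1-\|h_i\|_\infty\ge\frac{\rho^{i-j}}{4m}.\tag{7}$$

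*Case I: $\rho<1$.* Taking $i=2$ gives $\rho^{2-j}\le4m$, which bounds $j$.

*Case II: $\rho=1$ and no cell of $\mathcal R$ contains two terminals.* For $3\le l<j$, the vector $h_l$ is supported on one cell. By (7), its mass on non-terminals is at least $1/(4m)$. For $l=j$ this mass is $1$. So (6) gives $(j-2)/(48m^3)\le\gamma_2\le4/3$, which bounds $j$.

*Case III: $\rho=1$ and a cell $\{u,v,w'\}$ contains two terminals $u,v$.* The resistance between $u$ and $v$ is $2/3$, both in $\mathcal R$ and in this cell alone. The energy-minimizing flow is unique, so no current from $u$ to $v$ uses an edge outside the cell. The three corners have distinct potentials, so deleting the edges of the cell leaves them in three different components.

The third terminal $w$ has the middle potential and so lies in the component of $w'$. Then $2/3=r_{uw}=2/3+r_{w'w}$, which forces $w=w'$. Thus the rest of $\mathcal R$ consists of pieces attached at single terminals. By Lemma 2.2(a), $x$ is not a center, so in this case $j_0=2$.

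Decidability follows by checking $g<j_0$ directly and applying Corollary 4.2 to $V_{j_0}$. ∎

### 5.3. Edge rules

For edge rules, centers can be born arbitrarily late, as a repeatedly trisected edge shows. The hub problem is still decidable.

**Theorem 5.3.** *The hub problem is decidable for edge rules.*

*Proof.* Let $d\le m$ be the distance between the terminals of $\mathcal R$.

*Case I: $d=m$.* Then $\mathcal R$ is a path, and each seed edge becomes a path of length $\ell=m^g$. For the node $x$ at position $s$ on such a path, Lemma 2.1 applies with
$$h=(1-s/\ell,\ s/\ell),\qquad G_{xx}=s(\ell-s)/\ell,\qquad\tau_x=s(\ell-s)/2.$$
Together with Corollary 4.2, this expresses $L^\dagger_{xx}-L^\dagger_{oo}$ as a polynomial of degree at most two in $s$, with coefficients in $\mathbb Q(\ell)$. Its minimum over the integers in $[0,\ell]$ is attained at $0$, $\ell$, $\lfloor s^*\rfloor$ or $\lfloor s^*\rfloor+1$, where $s^*\in\mathbb Q(\ell)$ is the critical point if there is one.

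By polynomial division, there is a computable modulus such that $\lfloor s^*\rfloor$ is a polynomial in $\ell$ on each residue class, beyond a computable threshold. A rational function has constant sign beyond a computable threshold, and the residues of $m^g$ are eventually periodic. So finitely many checks suffice.

*Case II: $d<m$.* We first show that every edge of $\mathcal G_k$ that is not a bridge lies on a cycle of length at most $\ell_k=(m+m_0)d^k$. This is clear if $k=0$, or if the edge lies on a cycle within its copy of $\mathcal R$. Otherwise it lies on every path between the terminals of that copy, and the edge replaced by the copy was not a bridge. Take a short cycle through the replaced edge, by induction, and substitute shortest paths for its edges.

Choose $i$ with $m_0m^i\ge2\ell_i$. For $k\ge i$, let $C$ be the set of nodes inside an edge $uv$ of $\mathcal G_k$. Then $2|C|/N_g<1/\ell_k$. If $uv$ is not a bridge, the ratio $r_{uv}/r'$ in Lemma 2.2(b) equals $r_{uv}(k)\le1-1/\ell_k$. So $C$ contains no center.

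Call an edge of $\mathcal R$ a *stalk* if it is incident to a terminal and its deletion separates the terminals. Either there is no stalk, or there is exactly one at each terminal. In the latter case, each bridge $ov_i$ of $\mathcal G_i$ starts a chain of bridges $ov_g$ of $\mathcal G_g$, where $ov_{g+1}$ is the stalk at $o$ in the copy replacing $ov_g$. Let $W_g$ be the component of $v_g$ after deleting $ov_g$.

We claim that, for $g>i+1$, the node $o$ fails to be a center if and only if

- (A) some node of $V_{i+1}$ beats $o$, or
- (B) $|W_g|>N_g/2$ for one of these chains.

If (B) holds, then $v_g$ beats $o$ by Lemma 2.2(a). Conversely, suppose that (A) fails and a center $x$ beats $o$. For $k=i,i+1$, the node $x$ lies inside a bridge $u_kv_k$ of $\mathcal G_k$, named so that $o$ is on the side of $u_k$. Let $Z_k$ consist of the nodes of $\mathcal G_g$ inside this bridge or on the side of $v_k$.

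The set $Z_k$ is attached at $u_k$, and $x$ beats $u_k$. Hence $|Z_k|>N_g/2$. If $u_k\ne o$, then $u_k$ would beat $o$ by Lemma 2.2(a), so $u_i=u_{i+1}=o$. The set $Z_{i+1}$ is too large to lie inside $ov_i$, so it contains $v_i$. Thus $ov_{i+1}$ is a stalk, and $ov_i$ starts a chain.

The set $Z_i\setminus W_g$ lies inside $ov_i$ and is attached at $o$, so it cannot contain $x$. Therefore $x\in W_g$, and Lemma 2.2(a) gives (B). This proves the claim.

Corollary 4.2 decides whether (A) ever occurs. For (B), let the terminal's side of a stalk have $\alpha+1$ nodes and $\alpha'$ edges. Then
$$|W_g|=|Z_i|-\sum_{k=i+1}^g(\alpha+\alpha'n_{g-k}).$$
So $2|W_g|-N_g$ is an explicit rational linear combination of $m^g$, $g$ and $1$, and one can decide whether it is ever positive. The generations $g\le i+1$ are checked directly. ∎

## 6. Ordering of Nodes: An Undecidable Triangle Rule

We now build a rule in which the hitting distribution $h_0$ of certain nodes records the two sides of (4). For these nodes, the quadratic terms in (5) will telescope, and the terms containing $\nu_{g-i}$ will be cancelled by the seed. What remains of $L^\dagger_{xx}-L^\dagger_{oo}$ is essentially a squared difference of two words.

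### 6.1. Coding words by stochastic matrices

Let $\xi:\mathbb R^3\to\mathbb R^2$ be a linear map with kernel $\mathbb R\mathbf 1$. For a permutation $\sigma$ of $\{1,2,3\}$ with matrix $P_\sigma$, define $R_\sigma$ by $\xi P_\sigma=R_\sigma\xi$. We choose $\xi$ rational and such that
$$\text{no coordinate of }R_\sigma\delta\text{ equals }1\text{ or }2\qquad(\sigma\ne\mathrm{id},\ \delta\in\{1,2\}^2).\tag{8}$$

To see that this is possible, fix $\sigma$ and $\delta$, and take $p\perp\mathbf 1$ with $p$ and $P_\sigma p$ independent. The map $\xi$ sending these vectors to $\delta$ and $(3,-3)$ satisfies the condition. So each of the finitely many conditions excludes only a proper algebraic set of maps. Scaling $\xi$ does not change $R_\sigma$, so we may also assume that every $\xi e_t$ lies in $\Omega=[-\frac14,\frac14]^2$.

For a large integer $B$ and a word $\mathsf w$, let $[\mathsf w]$ be the number with base-$B$ expansion $0.\mathsf w$. For $0\le l\le k$ put
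$$\phi_l(y_1,y_2)=\big([\mathsf u_l]+B^{-|\mathsf u_l|}y_1,\ [\mathsf v_l]+B^{-|\mathsf v_l|}y_2\big),$$
and let $\phi_*$ be the zero map. Let $F(y)$ be the first coordinate of $\phi_0(y)$ minus the second.

A *letter* is a pair $\alpha=(\sigma,l)$ with $l\in\{1,\dots,k,*\}$. Put $\psi_\alpha=R_\sigma\phi_l$. For large $B$, each $\psi_\alpha$ maps $\Omega$ into itself. The permutations are included because the rule has to be symmetric.

**Lemma 6.1.** *For all sufficiently large $B$, independently of $(\mathsf u_0,\mathsf v_0)$, consider the numbers $F(\psi_{\alpha_1}\cdots\psi_{\alpha_j}(\xi e_t))$ with $j\ge0$. If (4) has no solution, none of them is zero. If (4) has a solution, then for every large $j$ one of them is zero.*

*Proof.* Given a solution, use its letters $(\mathrm{id},l_1),(\mathrm{id},l_2),\dots$, followed by one or more letters $(\mathrm{id},*)$. This gives zero.

Conversely, suppose that one of the numbers is zero. Take the longest initial run of letters $(\mathrm{id},l)$ with $l\ne*$, and let $\mathsf u,\mathsf v$ be the corresponding two sides of (4). Then
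$$[\mathsf u]+B^{-|\mathsf u|}y_1=[\mathsf v]+B^{-|\mathsf v|}y_2,$$
where $y\in\Omega$ has one of three forms:

- $y=\xi e_t$, if the run exhausts the letters;
- $y=0$, if the next letter has $l=*$;
- $y=B^{-1}R_\sigma\delta+O(B^{-2})$ with $\sigma\ne\mathrm{id}$ and $\delta\in\{1,2\}^2$, otherwise.

If $\mathsf u$ and $\mathsf v$ first have different digits at position $p$, the two sides differ by at least $B^{-p}\big(\frac12-\frac2{B-1}\big)>0$. If one word is a proper prefix of the other, their lengths differ by at least two. Then a coordinate of $By$ lies within $O(1/B)$ of $1$ or $2$. For large $B$ this is impossible in each of the three forms, the last by (8). Hence $\mathsf u=\mathsf v$. ∎

Let $A_\alpha$ be the rational $3\times3$ matrix with row sums $1$ such that
$$\xi A_\alpha^\top h=\psi_\alpha(\xi h)\qquad\text{whenever }\mathbf 1^\top h=1.$$
As $B\to\infty$, every $A_\alpha$ tends to $J/3$.

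### 6.2. Wiring a weighted graph with triangles

Let $Y$ be a finite set, the *core*, containing some disjoint triples, the *core cells*. Call a matrix $K$ on $Y$ *admissible* if subtracting $\Delta$ on each core cell leaves the Laplacian of a complete graph with positive rational weights.

A *strand* is a chain of $D$ triangles in which consecutive triangles share one node, called a *joint*. The resistance between its ends is $2D/3$. Given an admissible $K$, choose a multiple $D$ of $6$ such that $2Dw/3$ is an integer at least $6$ for every weight $w$. Replace each edge of weight $w$ by $2Dw/3$ parallel strands, and add the core cells as triangles. The result is a cell graph $\mathcal H$ with $S_Y=K$.

Define the *loads* $\bar b=H_Y^\top b^{\mathcal H}$ and $\bar a=H_Y^\top\mathbf 1$. A core cell contributes $1/3$ to $\bar b$ at each corner, and a strand contributes the integer $D/2$ at each end. We allow three decorations, none of which changes $S_Y$.

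- A pendant triangle at the $p$-th joint of a strand adds $1-p/D$ and $p/D$ to $\bar b$ at the two ends. We use at most one per strand.
- A pendant triangle at a core node adds $1$ to $\bar b$ and $2$ to $\bar a$ there.
- A *ring*, meaning a closed chain of four triangles through a core node, adds $4$ to $\bar b$ and $7$ to $\bar a$ there.

We call such a decorated graph a *wiring* of $K$.

**Lemma 6.2.** *Suppose that $\mathcal G_i$ contains a wiring that meets the rest of $\mathcal G_i$ only in core nodes. Let $x\in V_g$, $g\ge i$, be a non-core node of the wiring or a node inside one of its non-core cells. Then $x$ is not a center of $\mathcal G_g$.*

*Proof.* Let $C$ be the set of nodes grown from a strand and its decoration, without the two ends. There are at least five parallel strands, each with the same resistance and at least $|C|/2$ nodes. So $2|C|/N_g+r_{uv}/r'<\frac47+\frac16<1$, and Lemma 2.2(b) applies. A ring, or a pendant triangle at a core node, grows fewer nodes than a strand, so Lemma 2.2(a) applies to it. ∎

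### 6.3. Construction of the rule

Let $Q=(I-J)/4$, a $3\times3$ matrix with zero diagonal.

**Lemma 6.3.** *For sufficiently large $B$, there are triangle rules with $\rho=9$ and arbitrarily large $m$ that have the following properties. The rule is a wiring whose core consists of the terminals and one core cell $T_\alpha$ for each letter. There is a number $M>0$ such that, for every $\alpha$,*

1. *the rows of $H$ indexed by $T_\alpha$ form $A_\alpha$;*
2. *the block of $\Gamma$ on $T_\alpha$ is $Q-9A_\alpha QA_\alpha^\top$;*
3. *$\Gamma b^{\mathcal R}$ equals $M$ at each node of $T_\alpha$.*

*Proof.* Let $Y'$ be the disjoint union of the ordered triples $T_\alpha$, and let $Y=T\cup Y'$. Stack the matrices $A_\alpha$ into a $Y'\times T$ matrix $A$. Let $\hat\Gamma$ be the matrix on $Y'$ with diagonal blocks $Q-9A_\alpha QA_\alpha^\top$ and all other blocks equal to $J$. Provided that $\hat\Gamma$ is invertible, define a symmetric matrix $K$ by
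$$z^\top Kz=\tfrac19\,z_T^\top\Delta z_T+(z_{Y'}-Az_T)^\top\hat\Gamma^{-1}(z_{Y'}-Az_T).$$
Then $K$ is rational and $K\mathbf 1=0$. Relative to $T$, its Schur complement is $\Delta/9$, its hitting matrix is $A$, and its Green matrix is $\hat\Gamma$. These three data determine $K$.

*Admissibility.* As $B\to\infty$, the matrix $A_\alpha QA_\alpha^\top$ tends to $-J/6$. So the diagonal blocks of $\hat\Gamma$ tend to
$$J+(I+J)/4=J+(I+\Delta)^{-1}.$$
Consider the weighted graph with a unit triangle on each $T_\alpha$ and one extra node. Join the extra node to each terminal with weight $1/3$ and to each node of $Y'$ with weight $1$.

The Schur complement of this graph onto $T$ is $\Delta/9$, and all its hitting distributions from $Y'$ are uniform. The extra node has resistance $1$ to the set $T$, so the Green matrix on $Y'$ is exactly the limit of $\hat\Gamma$. Hence $\hat\Gamma$ is invertible for large $B$, and $K$ tends to the Schur complement of this graph onto $Y$. Eliminating the extra node joins every pair in $Y$ with positive weight. By continuity, $K$ is admissible for large $B$.

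*Symmetry.* A permutation $\omega$ of $T$ acts on $Y'$ by sending $T_{(\sigma,l)}$ to $T_{(\omega\sigma,l)}$, preserving the order of corners. We have $A_{(\omega\sigma,l)}=A_{(\sigma,l)}P_\omega^\top$ and $P_\omega^\top QP_\omega=Q$, so $K$ is invariant. Wire $K$ and number the strands in each parallel bundle. The action extends to the wiring by preserving these numbers.

*Loads.* At present $\bar b\in\frac13+\mathbb Z$ on $Y'$. For each node of $T_{(\sigma,l)}$, take the first strand from it to the terminal $\sigma(1)$, and add a pendant triangle at joint $D/3$. This respects the symmetry and makes $\bar b$ integral on $Y'$.

The vector $\hat\Gamma^{-1}\mathbf 1$ lists the total weights joining the nodes of $Y'$ to $T$. It is therefore positive, rational and invariant. For large, suitably divisible $M$, we can add pendant triangles at the nodes of $Y'$ until $\bar b=M\hat\Gamma^{-1}\mathbf 1$ on $Y'$.

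The result is a rule, and $m\to\infty$ with $M$. Properties 1 and 2 and the value of $\rho$ follow from (2). So does property 3, because $\Gamma b^{\mathcal R}$ equals $\hat\Gamma\bar b=M\mathbf 1$ on $Y'$. ∎

Fix $B$ as in Lemmas 6.1 and 6.3, and let $\Lambda$ be a common denominator of the entries of all $A_\alpha$. Fix a rule $\mathcal R^*$ from Lemma 6.3 with $m\ge2\Lambda^2$, and put $\beta=M/(9m-1)$. None of these choices depends on $(\mathsf u_0,\mathsf v_0)$.

### 6.4. Construction of the seed

Given $(\mathsf u_0,\mathsf v_0)$, define $f\in\mathbb Q^3$ by $f^\top h=F(\xi h)$ for $\mathbf 1^\top h=1$. The core of the seed consists of one core cell $T_0$ and a fourth node $o$. On this core put
$$X=\begin{pmatrix}Q+\kappa ff^\top&-\frac34\mathbf 1\\[2pt]-\frac34\mathbf 1^\top&0\end{pmatrix},\qquad\Pi=I-\frac J4,\qquad K_0=(\Pi X\Pi)^\dagger,\qquad\pi=\mathbf 1-K_0X\mathbf 1.$$

For $\kappa=0$, the numbers $X_{uu}+X_{vv}-2X_{uv}$ equal $1/2$ within $T_0$ and $3/2$ between $T_0$ and $o$. These are the resistances of the complete graph with weights $1/4$ together with a unit triangle on $T_0$. So $K_0$ is the Laplacian of that graph, and $\pi=(3,3,3,7)^\top/4$.

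By continuity, we can find a rational $\kappa>0$ for which $K_0$ is admissible and $\pi$ is positive. Since $\Pi XK_0=\Pi$, we have $\Pi X\pi=0$.

We now wire $K_0$ so that, for an integer $M_0$,
$$\bar b=M_0\pi+\beta K_0e_o.\tag{9}$$
Take $D$ such that $D\beta K_0e_o$ is integral. For each node of $T_0$, decorate at most one strand from it to $o$, so that $\bar b\equiv\beta K_0e_o\pmod1$ on $T_0$. The congruence then holds at $o$ too, because both vectors have integer sums. Let $\eta=\bar a-2\bar b$ at this stage.

For any large $M_0$ with $M_0\pi$ integral, pendant triangles at the core nodes achieve (9) without changing $\bar a-2\bar b$. Finally, replace $4s$ of the pendant triangles at $o$ by $s$ rings. This keeps (9) and gives
$$\bar a=2\bar b+\eta-se_o.\tag{10}$$
The integer $s$ is fixed below, and $M_0$ is chosen after it. The vector $\eta$ depends on neither.

### 6.5. Undecidability

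**Theorem 6.4.** *For the fixed triangle rule $\mathcal R^*$, one can compute from any Turing machine a seed and a node $o$ of it with the following properties.*

1. *If the machine does not halt, then $o$ is the unique center of $\mathcal G_g$ for every $g\ge0$.*
2. *If the machine halts, then $o$ is not a center of $\mathcal G_g$ for any sufficiently large $g$.*

*In particular, the hub problem is undecidable for $\mathcal R^*$.*

*Proof.* Use Lemma 2.3 and the seed of Section 6.4. Call $T_0$ a *main cell*. Whenever a main cell is replaced, identify its $t$-th corner with terminal $t$, and call the new cells $T_\alpha$ main cells too. Their corners are the *main nodes*. By Lemma 6.2, every center is $o$ or a main node.

A main node $x$ born at step $j$ is specified by letters $\alpha_1,\dots,\alpha_j$ and a corner $t$. Each $h_i$ is supported on a main cell, and we view it as a vector in $\mathbb R^3$. Then $h_j=e_t$ and $h_{i-1}=A_{\alpha_i}^\top h_i$. Hence
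$$f^\top h_0=F\big(\psi_{\alpha_1}\cdots\psi_{\alpha_j}(\xi e_t)\big).$$
We evaluate $9^{-g}\big(L^\dagger_{xx}(g)-L^\dagger_{oo}(g)\big)$ from (5), in three parts.

*The quadratic terms.* By property 2 of Lemma 6.3, and because $Q$ has zero diagonal,
$$\sum_{i=1}^j9^{-i}h_i^\top\Gamma h_i=\sum_{i=1}^j\big(9^{-i}h_i^\top Qh_i-9^{-(i-1)}h_{i-1}^\top Qh_{i-1}\big)=-h_0^\top Qh_0.$$

*The terms containing $\nu$.* We have $n_{g-i}=m^{-i}(n_g-n_i)$ and $m^{-i}n_i\le n_1$. So property 3 gives
$$\sum_{i=1}^j9^{-i}h_i^\top\Gamma\nu_{g-i}=\sum_{i=1}^j9^{-i}\big(Mn_{g-i}+h_i^\top\Gamma\mathbf 1\big)=\beta n_g\big(1-(9m)^{-j}\big)+\theta_1,$$
where $|\theta_1|\le Mn_1+\|\Gamma\mathbf 1\|_\infty$.

*The seed term.* Apply (1) to the seed, with $U$ its core. The Green-matrix part is the same for $x$ and $o$, because $h_0$ and $e_o$ are supported on the core. Put $z=h_0-e_o$. Since $X_{oo}=0$, the difference of the two seed terms is
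$$h_0^\top Qh_0+\kappa(f^\top h_0)^2-\frac2{N_g}\,z^\top X(\bar a+n_g\bar b).$$
As $z\perp\mathbf 1$, equation (9) gives $z^\top X\bar b=\beta z^\top e_o=-\beta$. Also $z^\top Xe_o=-\frac34$. By (10),
$$z^\top X(\bar a+n_g\bar b)=-\beta(n_g+2)+z^\top X\eta+\tfrac34s.$$

When the three parts are combined, both $h_0^\top Qh_0$ and $\beta n_g$ cancel. We obtain
$$9^{-g}\big(L^\dagger_{xx}(g)-L^\dagger_{oo}(g)\big)=\kappa(f^\top h_0)^2+\frac2{N_g}\Big(\frac{\beta n_g}{(9m)^j}-\frac34s+\theta\Big),\tag{11}$$
where
$$|\theta|\le c:=2\beta+2\|X\eta\|_\infty+Mn_1+\|\Gamma\mathbf 1\|_\infty.$$
The constant $c$ does not depend on $g$, $x$, $s$ or $M_0$. Fix $s$ with $\frac34s>c+\beta n_1$.

Suppose that the machine halts. By Lemma 6.1, for every large $g$ some main node born at step $j=g$ has $f^\top h_0=0$. Since $n_g\le n_1m^g$, the right side of (11) is negative for this node. So it beats $o$.

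Suppose that the machine does not halt. Let $\Lambda_0$ be a common denominator of the entries of $f$. For every main node, $f^\top h_0$ is a nonzero integer multiple of $\Lambda_0^{-1}\Lambda^{-g}$. Since $N_g\ge m^{g-1}$, the right side of (11) is at least
$$\kappa\Lambda_0^{-2}\Lambda^{-2g}-2(s+c)m^{1-g}.$$
Because $m\ge2\Lambda^2$, this is positive for all $g\ge g_0$, where $g_0$ can be computed without knowing whether the machine halts. For such $g$, the node $o$ beats every main node and is the unique center.

Taking $\mathcal G_{g_0}$ as the seed gives both assertions. ∎

**Corollary 6.5.** *For the rule $\mathcal R^*$:*

1. *It is undecidable whether a given seed node is a center for all sufficiently large $g$.*
2. *Among seeds for which $o$ is beaten at some time, the first such time is not bounded by any computable function of $N_0$.*

*Proof.* Theorem 6.4 gives the first assertion directly. A computable bound would reduce the hub problem to finitely many matrix inversions, which proves the second. ∎

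Under $\mathcal R^*$, every degree is multiplied by the same factor at each step. These networks are therefore scale-free in the same sense as Koch networks. By Theorem 5.2, no small-world family could serve in their place.

## 7. Conclusions

For networks grown by a symmetric edge or triangle rule, the diagonal of $L^\dagger$ has an exact formula, and any two given nodes can be compared in all generations at once. This does not suffice to tell whether the leading node keeps its place. That question is decidable for edge rules, for small-world triangle rules and for seeds consisting of one cell, but it encodes the halting problem for one fixed triangle rule. Thus no general procedure can decide even the top rank in the way that the ordering theorems of [1] do for their two families.

We have not determined the threshold in the resistance factor: the problem is decidable for $\rho\le1$ and undecidable for a rule with $\rho=9$. It also remains open whether Theorem 5.3 extends to edge rules without symmetry.
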